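# A short proof of the consistency of BIC for the smoothly clipped absolute deviation method

Claude

*Autonomous unpublished manuscript*

## Summary

The main theorem of Wang, Li & Tsai (2007) states that the smoothly clipped absolute deviation method, tuned by BIC, identifies the true linear regression model consistently. We give a short, self-contained proof, in which one trace inequality replaces the oracle theorem and the comparisons among submodels. The dimension is fixed, the covariates have a positive definite covariance matrix, and least squares is root-$n$ consistent. The upper limit of the search interval must be of larger order than $n^{-1/2}$, a requirement that is implicit in the original proof and cannot be omitted. The argument covers all local minimisers and repairs a step of the original proof concerning the degrees of freedom. A brief extension shows that the search interval need not shrink to zero.

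*Some key words*: BIC; Degrees of freedom; Selection consistency; Smoothly clipped absolute deviation; Tuning parameter.

## 1. Introduction

Penalised least squares produces a family of regression models, one for each value of a tuning parameter. Its success in variable selection therefore depends on the rule for choosing a member of that family.

For the smoothly clipped absolute deviation, or SCAD, penalty of Fan & Li (2001), Wang et al. (2007) proposed a rule based on BIC (Schwarz, 1978), with complexity measured by the trace of a hat matrix. Their Theorem 2 asserts that this rule is consistent. Its proof obtains a good reference tuning parameter from Fan & Li's oracle theorem. It then bounds each penalised fit by a least squares fit, and treats underfitted submodels by limits of residual variances and overfitted submodels by chi-squared limits. Finally, it approximates the trace by the number of selected variables.

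Later work has mainly widened the setting. Zhang et al. (2010) considered penalised likelihood, while Wang et al. (2009), Fan & Tang (2013) and Wang et al. (2013) let the dimension grow. The last three papers put the number of selected variables directly into the criterion. This removes the approximation step, but it changes the selector, and an oracle result and comparisons among submodels are still needed.

We keep the original criterion and work with the hat matrix itself. With probability tending to one, this matrix is the projection for the true model plus a positive semidefinite matrix $M$. The resulting gain in fit is at most $O_p(1)\,\mathrm{tr}(M)$, whereas BIC charges $\log(n)\,\mathrm{tr}(M)$. The same representation supplies the reference tuning parameter. The proof thus needs no oracle theorem, no enumeration of submodels, no limiting distribution and no approximation of the trace. Avoiding that approximation matters because, as §3.3 shows, it does not hold uniformly in the tuning parameter.

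## 2. The Smoothly Clipped Absolute Deviation Estimator

Let $(x_i,y_i)$, $i=1,\ldots,n$, be independent and identically distributed, with
$$y_i=x_i'\beta+\epsilon_i .$$
Here $\beta\in\mathbb R^d$ and $d$ are fixed, and $\epsilon_i$ has mean zero and variance $\sigma_\epsilon^2\in(0,\infty)$. In matrix form, $Y=X\beta+\epsilon$. For $\lambda\ge0$, let $\hat\beta_\lambda$ be any local or global minimiser over $b$ of
$$\frac1{2n}\|Y-Xb\|^2+\sum_{j=1}^d p_\lambda(|b_j|), \tag{2.1}$$
where $p_\lambda(0)=0$ and $p_\lambda'(\theta)=\min\{\lambda,(a\lambda-\theta)_+/(a-1)\}$ for a constant $a>2$. We use three evident properties of the penalty: for $\theta>0$,
$$0\le p'_\lambda(\theta)\le\lambda,\qquad p'_\lambda(\theta)=0\ \text{ if }\theta>a\lambda,\qquad \theta+p'_\lambda(\theta)\ge\lambda. \tag{2.2}$$

Write $\mathcal S_\lambda=\{j:\hat\beta_{\lambda j}\ne0\}$ and $g_\lambda=X'(Y-X\hat\beta_\lambda)/n$. At a local minimiser, the directional derivatives of (2.1) along the coordinate axes are nonnegative. Hence
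$$|g_{\lambda j}|\le\lambda\quad(1\le j\le d),\qquad g_{\lambda j}=p'_\lambda(|\hat\beta_{\lambda j}|)\,\mathrm{sign}(\hat\beta_{\lambda j})\quad(j\in\mathcal S_\lambda). \tag{2.3}$$
Our theorems use nothing else about $\hat\beta_\lambda$.

Suppose that $X$ has full column rank. Let $Z$ consist of the columns of $X$ indexed by $\mathcal S_\lambda$, and define
$$\Sigma_\lambda=\mathrm{diag}\{p'_\lambda(|\hat\beta_{\lambda j}|)/|\hat\beta_{\lambda j}|:j\in\mathcal S_\lambda\},\qquad H_\lambda=Z(Z'Z+n\Sigma_\lambda)^{-1}Z',$$
with $H_\lambda=0$ if $\mathcal S_\lambda$ is empty. By (2.3), the vector $b$ of nonzero coefficients solves the ridge equation $(Z'Z+n\Sigma_\lambda)b=Z'Y$ of Fan & Li (2001). Since $\Sigma_\lambda\ge0$, we obtain
$$X\hat\beta_\lambda=H_\lambda Y,\qquad 0\le H_\lambda\le I,\qquad \mathrm{rank}(H_\lambda)=|\mathcal S_\lambda|, \tag{2.4}$$
where inequalities between symmetric matrices refer to the positive semidefinite order.

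The selector $\hat\lambda_{\rm BIC}$ of Wang et al. (2007) minimises
$$\mathrm{BIC}_\lambda=\log(\mathrm{SSE}_\lambda/n)+\mathrm{DF}_\lambda\log(n)/n$$
over $\Omega=[0,\lambda_{\max}]$, where $\mathrm{SSE}_\lambda=\|Y-X\hat\beta_\lambda\|^2$, $\mathrm{DF}_\lambda=\mathrm{tr}(H_\lambda)$, and $\lambda_{\max}$ is a nonrandom sequence.

## 3. Theoretical Results

### 3.1. Notation and conditions

The true model is $\mathcal S_T=\{j:\beta_j\neq0\}$, of size $d_0$, where $0\le d_0\le d$. Let $X_j$ be the $j$th column of $X$. Let $P_T$ and $P_F$ be the orthogonal projections onto the spans of $\{X_j:j\in\mathcal S_T\}$ and of all the columns, respectively. The oracle estimator is the least squares estimator under $\mathcal S_T$. Put
$$\mathrm{SSE}_T=\|(I-P_T)\epsilon\|^2,\qquad \mathrm{BIC}_T=\log(\mathrm{SSE}_T/n)+d_0\log(n)/n,$$
$$G=X'X/n,\qquad e=P_F\epsilon,\qquad \hat\sigma_F^2=\|(I-P_F)Y\|^2/n .$$
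We use the following conditions.

*Condition A.* The covariance matrix of $x_i$ exists and is positive definite, and $X'\epsilon=O_p(n^{1/2})$.

*Condition B.* As $n\to\infty$, $\lambda_{\max}\to0$.

*Condition C.* As $n\to\infty$, $n^{1/2}\lambda_{\max}\to\infty$.

The first part of Condition A is Condition 5 of Wang et al. (2007). The second part expresses the root-$n$ consistency of least squares, which they take to follow from their model. It holds, for example, if $E(\epsilon_i\mid x_i)=0$ and $\mathrm{var}(\epsilon_i\mid x_i)=\sigma_\epsilon^2$, since then $E\|X'\epsilon\|^2=n\sigma_\epsilon^2E\|x_1\|^2$. Condition B is their Condition 4. Their Conditions 1–3 are not used.

Condition C is not listed in their theorem. However, their proof needs the reference value $\log(n)/n^{1/2}$ to lie in $\Omega$, which is a stronger requirement. We show in §3.4 that the theorem is false without Condition C.

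Under Condition A, the law of large numbers gives
$$G\to\Gamma=E(x_1x_1'),\qquad \|e\|^2=n^{-1}\epsilon'XG^{-1}X'\epsilon=O_p(1),\qquad \hat\sigma^2_F=\frac{\|\epsilon\|^2-\|e\|^2}{n}\to\sigma_\epsilon^2, \tag{3.1}$$
where the limits are in probability and $\Gamma$ is positive definite. We work throughout on the event, of probability tending to one, that $G$ is invertible and $\hat\sigma_F^2>0$.

### 3.2. Consistency of BIC

We begin by showing that every hat matrix leaves the relevant covariates unchanged. The proofs of the lemmas are in the Appendix.

**Lemma 1.** *Under Conditions A and B, with probability tending to one, $\mathcal S_\lambda\supseteq\mathcal S_T$ and $H_\lambda P_T=P_T$ for all $\lambda\in\Omega$.*

Thus no underfitted model appears among the candidates. The next lemma, which is the main step, compares each candidate with the oracle fit.

**Lemma 2.** *Suppose that $\mathcal S_\lambda\supseteq\mathcal S_T$ and $H_\lambda P_T=P_T$. If $\mathcal S_\lambda=\mathcal S_T$, then $\hat\beta_\lambda$ is the oracle estimator and $\mathrm{BIC}_\lambda=\mathrm{BIC}_T$. Otherwise $\mathrm{DF}_\lambda>d_0$ and*
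$$n(\mathrm{BIC}_\lambda-\mathrm{BIC}_T)\ \ge\ (\mathrm{DF}_\lambda-d_0)\left(\log n-2\|e\|^2/\hat\sigma_F^2\right). \tag{3.2}$$

The last factor does not involve $\lambda$, so its sign settles all the comparisons at once. It remains to exhibit one tuning parameter that yields the true model.

**Lemma 3.** *Under Conditions A–C, $\mathrm{pr}(\mathcal S_{\lambda_{\max}}=\mathcal S_T)\to1$.*

We now obtain Theorem 2 of Wang et al. (2007).

**Theorem 1.** *Under Conditions A–C, $\mathrm{pr}(\mathcal S_{\hat\lambda_{\rm BIC}}=\mathcal S_T)\to1$. More precisely, with probability tending to one, $\mathrm{BIC}_\lambda$ attains its minimum on $\Omega$, and every minimiser yields the true model and the oracle estimator.*

Indeed, by (3.1), the last factor in (3.2) is positive with probability tending to one. Lemmas 1 and 2 then show that, throughout $\Omega$, $\mathrm{BIC}_\lambda=\mathrm{BIC}_T$ if $\mathcal S_\lambda=\mathcal S_T$ and $\mathrm{BIC}_\lambda>\mathrm{BIC}_T$ otherwise. By Lemma 3, the first case occurs at $\lambda_{\max}$. This proves the theorem.

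### 3.3. The effect of fractional degrees of freedom

Lemma 4 of Wang et al. (2007) claims that, with probability tending to one, the infimum of $\mathrm{BIC}_\lambda$ over incorrect models strictly exceeds its value at $\lambda_n=\log(n)/n^{1/2}$. Its proof uses $\mathrm{DF}_\lambda=|\mathcal S_\lambda|+o_p(\lambda)$ uniformly over overfitted models. Both statements can fail.

*Example 1.* Take $d=1$ and $\beta=0$, with $x_i=\pm1$ equally likely and independent normal errors, and assume Conditions B and C. Put $z=X'Y/n$. With probability tending to one, $0<|z|<\min(\lambda_n,\lambda_{\max})$. The function (2.1) is strictly convex here, so $\hat\beta_{\lambda_n}=0$ and $\mathrm{BIC}_{\lambda_n}=\mathrm{BIC}_T$. For $|z|/2\le\lambda<|z|$,
$$\hat\beta_\lambda=\mathrm{sign}(z)(|z|-\lambda),\qquad \mathrm{DF}_\lambda=1-\lambda/|z|,\qquad \mathrm{SSE}_\lambda=\mathrm{SSE}_T-n(z^2-\lambda^2).$$
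As $\lambda\uparrow|z|$, the model stays overfitted with $|\mathcal S_\lambda|=1$, yet $\mathrm{DF}_\lambda\to0$ and $\mathrm{BIC}_\lambda\to\mathrm{BIC}_{\lambda_n}$.

A superfluous variable can therefore cost an arbitrarily small fraction of a degree of freedom. Inequality (3.2) explains why consistency survives: the improvement in fit is small in the same proportion.

### 3.4. The search interval

The next result, which is not needed for Theorem 1, shows that Condition B can be removed and that Condition C cannot. We allow $\lambda_{\max}=\infty$, meaning $\Omega=[0,\infty)$.

**Theorem 2.** *Assume Condition A.*

*(i) Under Condition C, with probability tending to one, the set $\{\lambda\in\Omega:\mathrm{BIC}_\lambda\le\mathrm{BIC}_T\}$ is nonempty and all its members satisfy $\mathcal S_\lambda=\mathcal S_T$. In particular, any minimiser of BIC then yields the true model.*

*(ii) Suppose that $d_0<d$, $E(\epsilon_i\mid x_i)=0$ and $\mathrm{var}(\epsilon_i\mid x_i)=\sigma^2_\epsilon$. If Condition C fails, then*
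$$\liminf_n\mathrm{pr}(\mathcal S_\lambda=\mathcal S_T\text{ for some }\lambda\in\Omega)<1.$$

In the situation of part (ii), no selector restricted to $\Omega$ is consistent. If instead $d_0=d$, Lemma 1 already gives consistency under Conditions A and B.

## 4. Discussion

Several ingredients of the proof are borrowed. The comparison with a reference tuning parameter, at which the flatness of the penalty gives the oracle fit, is due to Wang et al. (2007). The last step of Lemma 3, which sets a gradient of order $n^{-1/2}$ against $\lambda$, is the sparsity argument of Fan & Li (2001). Huang & Xie (2007) used consistency to place the relevant coefficients of a global minimiser in the flat region, as we do in Lemma 1. Loh & Wainwright (2017) proved oracle results for all stationary points. The contribution here is inequality (3.2), which we have not seen elsewhere, together with the use of one hat-matrix identity for both Lemmas 2 and 3.

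The proof of Theorem 1 is unchanged if $\log n$ is replaced by any sequence tending to infinity, or if $\Omega$ is replaced by a grid in $\Omega$ containing $\lambda_{\max}$. It also covers the minimax concave penalty of Zhang (2010), for which $p'_\lambda(\theta)=(\lambda-\theta/a)_+$ with $a>1$ satisfies (2.2). The version of BIC that counts variables is covered too, since $|\mathcal S_\lambda|\ge\mathrm{DF}_\lambda$ by (2.4), with equality at the oracle fit.

The sampling model enters Theorem 1 only through (3.1) and $X'\epsilon=O_p(n^{1/2})$. The proof therefore transfers to the profiled data of a partially linear model whenever those data have these properties; we do not verify them here.

## Appendix

### Proofs

The definition of $g_\lambda$ gives
$$g_\lambda=X'\epsilon/n-G(\hat\beta_\lambda-\beta). \tag{A1}$$
Matrix norms are operator norms. None of the bounds below depends on which local minimisers are chosen.

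*Proof of Lemma 1.* By (A1), (2.3) and (3.1),
$$\sup_{\lambda\in\Omega}\|\hat\beta_\lambda-\beta\|\le\|G^{-1}\|\left(\|X'\epsilon\|/n+d^{1/2}\lambda_{\max}\right)=o_p(1).$$
Hence, with probability tending to one, $|\hat\beta_{\lambda j}|>a\lambda_{\max}$ for all $j\in\mathcal S_T$ and $\lambda\in\Omega$. Each such $j$ then lies in $\mathcal S_\lambda$, and its diagonal entry in $\Sigma_\lambda$ is zero by (2.2). If $u$ is the coordinate vector with $Zu=X_j$, then $(Z'Z+n\Sigma_\lambda)u=Z'X_j$, so $H_\lambda X_j=Zu=X_j$. Thus $H_\lambda P_T=P_T$. □

*Proof of Lemma 2.* By symmetry, $P_TH_\lambda=H_\lambda P_T=P_T$. Therefore
$$M=H_\lambda-P_T=(I-P_T)H_\lambda(I-P_T)$$
is positive semidefinite, and its range is orthogonal to that of $P_T$. It has trace $\mathrm{DF}_\lambda-d_0$ and, by (2.4), rank $|\mathcal S_\lambda|-d_0$. If $\mathcal S_\lambda=\mathcal S_T$, then $H_\lambda=P_T$, which gives the first assertion. Otherwise $M\ne0$, so $\mathrm{tr}(M)>0$.

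Since $H_\lambda X\beta=X\beta$, the residual vector is $(I-H_\lambda)Y=(I-P_T)\epsilon-M\epsilon$. Using $(I-P_T)M=M=P_FMP_F$, we find
$$\mathrm{SSE}_T-\mathrm{SSE}_\lambda=2\epsilon'M\epsilon-\|M\epsilon\|^2\le2e'Me\le2\|e\|^2\,\mathrm{tr}(M).$$
Because $\log t\le t-1$ and $\mathrm{SSE}_\lambda\ge n\hat\sigma_F^2$, it follows that
$$n\log(\mathrm{SSE}_T/\mathrm{SSE}_\lambda)\le 2\|e\|^2\,\mathrm{tr}(M)/\hat\sigma_F^2 .$$
Subtracting both sides from $\mathrm{tr}(M)\log n$ gives (3.2). □

*Proof of Lemma 3.* For any $\lambda$, if there is a $j\in\mathcal S_\lambda\setminus\mathcal S_T$, then $\beta_j=0$, and (2.2) and (2.3) give
$$\lambda\le|\hat\beta_{\lambda j}|+|g_{\lambda j}|\le\|\hat\beta_\lambda-\beta\|+\|g_\lambda\|. \tag{A2}$$
Take $\lambda=\lambda_{\max}$. On the event of Lemma 1, $\mathcal S_\lambda\supseteq\mathcal S_T$ and $X(\hat\beta_\lambda-\beta)=H_\lambda\epsilon=H_\lambda e$. By (2.4), this vector has norm at most $\|e\|$. Hence $\hat\beta_\lambda-\beta=O_p(n^{-1/2})$ by (3.1), and $g_\lambda=O_p(n^{-1/2})$ by (A1). By Condition C, the probability that (A2) holds tends to zero. □

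*Proof of Theorem 2.* (i) The sequence $\lambda^*=\min(\lambda_{\max},n^{-1/4})$ satisfies Conditions B and C. By §3.2, with probability tending to one, $\mathrm{BIC}_{\lambda^*}=\mathrm{BIC}_T$, and $\mathrm{BIC}_\lambda>\mathrm{BIC}_T$ for every $\lambda\le\lambda^*$ with $\mathcal S_\lambda\ne\mathcal S_T$.

Consider any $\lambda\in\Omega$ with $\mathrm{BIC}_\lambda\le\mathrm{BIC}_T$. Since $\mathrm{DF}_\lambda\ge0$, we have $\mathrm{SSE}_\lambda\le n^{d_0/n}\|\epsilon\|^2$. Consequently,
$$\|e-X(\hat\beta_\lambda-\beta)\|^2=\mathrm{SSE}_\lambda-n\hat\sigma_F^2\le(n^{d_0/n}-1)\|\epsilon\|^2+\|e\|^2=O_p(\log n).$$
By (3.1) and (A1), $\|\hat\beta_\lambda-\beta\|+\|g_\lambda\|=o_p(n^{-1/4})$ uniformly over these $\lambda$. With probability tending to one, they therefore all satisfy $\mathcal S_\lambda\supseteq\mathcal S_T$, and by (A2) any of them with $\mathcal S_\lambda\ne\mathcal S_T$ satisfies $\lambda\le\lambda^*$. The preceding paragraph excludes that possibility.

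(ii) Pass to a subsequence along which $n^{1/2}\lambda_{\max}\le K<\infty$. Condition B holds along it, so Lemma 1 applies. Fix $j\notin\mathcal S_T$. On the event of Lemma 1, if $\mathcal S_\lambda=\mathcal S_T$ for some $\lambda\in\Omega$, then Lemma 2 and (2.3) give
$$|n^{-1/2}X_j'(I-P_T)\epsilon|\le K. \tag{A3}$$
Write $(I-P_T)X_j=Xv_n$. The vector $v_n$ is a continuous function of $G$ and has $j$th entry one, so it converges in probability to a constant $v\ne0$. By the central limit theorem and Slutsky's lemma, $n^{-1/2}v_n'X'\epsilon$ converges in distribution to $N(0,\sigma_\epsilon^2v'\Gamma v)$. This variance is positive, so the probability of (A3) has a limit less than one. □

## References

Fan, J. & Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Am. Statist. Assoc.* **96**, 1348–60.

Fan, Y. & Tang, C. Y. (2013). Tuning parameter selection in high dimensional penalized likelihood. *J. R. Statist. Soc.* B **75**, 531–52.

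Huang, J. & Xie, H. (2007). Asymptotic oracle properties of SCAD-penalized least squares estimators. In *Asymptotics: Particles, Processes and Inverse Problems*, IMS Lecture Notes Monogr. Ser. **55**, pp. 149–66.

Loh, P.-L. & Wainwright, M. J. (2017). Support recovery without incoherence: A case for nonconvex regularization. *Ann. Statist.* **45**, 2455–82.

Schwarz, G. (1978). Estimating the dimension of a model. *Ann. Statist.* **6**, 461–4.

Wang, H., Li, B. & Leng, C. (2009). Shrinkage tuning parameter selection with a diverging number of parameters. *J. R. Statist. Soc.* B **71**, 671–83.

Wang, H., Li, R. & Tsai, C.-L. (2007). Tuning parameter selectors for the smoothly clipped absolute deviation method. *Biometrika* **94**, 553–68.

Wang, L., Kim, Y. & Li, R. (2013). Calibrating nonconvex penalized regression in ultra-high dimension. *Ann. Statist.* **41**, 2505–36.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* **38**, 894–942.

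Zhang, Y., Li, R. & Tsai, C.-L. (2010). Regularization parameter selections via generalized information criterion. *J. Am. Statist. Assoc.* **105**, 312–23.
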